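# Leaf sizes characterize the generalization of decision trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk bounds for decision trees usually charge every node the same amount, however few examples reach it. We show that the right charge is the sum of the square roots of the leaf sizes. With high probability over $m$ examples with $\ell$ real-valued features, the true and empirical risks of every tree differ by at most $\frac{1+\varepsilon}{m}\sum_A\sqrt{2m_A\ln \ell}+O_\varepsilon\big(\frac1m\sum_A(\sqrt{m_A}+\ln 2\ell)\big)$, where $m_A$ counts the examples in leaf $A$. The bound has no logarithm of $m$ and does not depend on the depth, the shape or the number of classes. Its leading constant cannot be improved, and its order is minimax optimal. It yields a pruning algorithm that makes one bottom-up pass and needs no validation data. We give problems on which this algorithm has excess risk $O(m^{-1/2})$, while the cost-complexity pruning of CART has excess risk $\Omega(m^{-1/3})$ for every value of its parameter.

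## 1 Introduction

The training error of a decision tree is optimistic, and pruning requires an estimate of this optimism. CART (Breiman et al., 1984) charges a fixed amount per leaf and sets that amount by cross-validation. C4.5 (Quinlan, 1993) puts a confidence interval around the error of each leaf, as though the leaf had been chosen before the data were seen.

Leboeuf et al. (2020) proposed to replace such heuristics by a risk bound. They bounded the growth function of each tree structure on $\ell$ real-valued features, deduced that $N$ nodes give VC dimension $O(N\log(N\ell))$, and pruned by minimizing the resulting bound. However, even an exact growth function charges a leaf holding one example as much as a leaf holding half of the sample. This leaves open the question behind their work: by how much can the training error of a *given* tree be wrong?

We answer this question in terms of the numbers $m_A$ of examples in the leaves. For many features and large leaves, the worst-case error is

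$$\frac1m\sum_{A}\sqrt{2\,m_A\ln \ell}.$$

This is the value obtained by applying Hoeffding's inequality to each leaf at level $\ell^{-4}$, ignoring that the leaves depend on the data. The individual intervals may fail, but their sum is valid for all trees at once. The search over thresholds and shapes affects only the lower-order terms, however large the tree.

We first prove the upper bound, together with a version for trees of small risk. We then show that the constant is exact, and that no learning algorithm improves on the order of the bound for any list of leaf probabilities that are not too small. Finally, we derive a pruning algorithm and separate it, by a power of $m$, from every method that trades training error against the number of leaves.

## 2 Related Work

Most analyses measure a tree by its number of nodes. This includes the pruning methods of Mansour (1997) and Nobel (2002), the growth function bounds of Leboeuf et al. (2020, 2022), and the study of optimal trees by Xu et al. (2026), which counts at most $(\ell m)^L$ partitions with $L$ leaves.

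Golea et al. (1997) observed that a tree with unbalanced leaves generalizes better than its size suggests. Their bound uses an effective number of leaves. It carries logarithms of $m$ and of the depth, and it decays as a cube root when the tree makes training errors. For a finite set of decision rules, Kearns and Mansour (1998) and Mansour and McAllester (2000) gave bounds that use the number of examples at a node together with description lengths.

The closest work is that of Scott and Nowak (2006), who introduced a penalty that sums square roots over the leaves. It applies to dyadic trees, whose thresholds are fixed in advance, and the depth of each leaf appears under its square root. Wager and Walther (2015) allow free thresholds in trees with balanced splits, at the price of a factor $\sqrt{\ln m\ln\ell}$. Both works control every leaf separately, which forces a logarithm of $m$ for small leaves even when $\ell=1$. We control only the sum over the leaves.

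Our proof uses chaining (Dudley, 1967) with description lengths, as in Audibert and Bousquet (2007) and Asadi et al. (2018). Standard chaining loses a constant factor, which we avoid by making the increments orthogonal. The way the scales then add up is familiar from the generalized random energy model of Derrida (1985).

## 3 Definitions and notation

A sample $S$ consists of $m$ independent examples $(\mathbf x,y)\in\mathbb R^\ell\times[n]$ drawn from a distribution $D$. Each node of a tree sends $\mathbf x$ to the left if $x^i\le\theta$ and to the right otherwise, and each leaf carries a label. We identify a leaf with the set of points that reach it, and write $L$ for the number of leaves. The true and empirical risks of a tree $t$ under the zero-one loss are $R(t)$ and $\widehat R(t)$. The *excess risk* is the true risk minus the Bayes risk. We set

$$\lambda = 1+\ln\ell .$$

The letter $C$ denotes universal constants, and $C_\varepsilon$ denotes constants that depend only on $\varepsilon$.

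**Definition 1 (Size and mass of a leaf).** The *size* $m_A$ of a leaf $A$ is the number of examples of $S$ in $A$. Its *mass* is $\mu_A=m\Pr[\mathbf x\in A]$. We write $\sum'_A$ for a sum over the leaves in which one largest term is omitted.

**Definition 2 (Pruning).** A *pruning* of $t$ is a tree obtained by replacing some subtrees of $t$ by leaves and then labelling the leaves arbitrarily.

## 4 Leaf masses as a framework

It is convenient to remove the atoms of $D$. Let $z$ have distribution function $F$, and let $V$ be independent and uniform on $(0,1)$. Then $u=F(z^-)+V(F(z)-F(z^-))$ is uniform, and $z=F^{-1}(u)$ almost surely (Rüschendorf, 2009). Hence, almost surely, $z\le\theta$ if and only if $u\le F(\theta)$, for all $\theta$.

We apply this transformation to each feature and to the label. An example becomes a point of $[0,1]^{\ell+1}$ whose law $P$ has uniform marginals, and each label becomes an interval $(\alpha,\beta]$ of the last coordinate. We write $Pf$ and $P_mf$ for the true and empirical means of $f$, and call $\mu(B)=mP(B)$ the mass of a set $B$.

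To *extend* a tree, we replace each leaf by two nodes that compare the last coordinate with the endpoints of the leaf's interval. The loss equals $1,0,1$ on the three new leaves.

Without atoms, the masses of the leaves can be used in place of the thresholds.

**Definition 3 (Regular tree).** Let $m/\eta$ be a positive integer. A tree on $[0,1]^{\ell+1}$ is *$\eta$-regular* if its leaves have masses $j_1\eta,\dots,j_K\eta$ for integers $j_a\ge0$, and each threshold is the smallest number in $[0,1]$ that gives the left child its mass.

A regular tree $s$ is determined by its shape, its features and the integers $j_a$, since its thresholds can be recovered from the root down. Put

$$c(s)=3\lambda K+2\sum_{a=1}^K\ln(2+j_a).$$

Shapes have a prefix code of $2K-1$ bits. Moreover, $\ln(4(\ell+1))\le3\lambda$ and $\sum_{j\ge0}(2+j)^{-2}\le1$. Therefore $\sum_s e^{-c(s)}\le1$, where $s$ ranges over the $\eta$-regular trees.

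Every tree is close to a regular one, and the errors do not compound with depth.

**Lemma 4 (Rounding).** *Fix $\eta$. To each $\eta$-regular tree $s$ with $K$ leaves one can attach a set $B(s)$ of mass at most $K\eta$, with the following properties.*

1. *For every tree on $[0,1]^{\ell+1}$, some $\eta$-regular $s$ has the same shape and features and sends every point outside $B(s)$ to the same leaf.*
2. *With probability at least $1-\delta$, every $B(s)$ contains at most $2K\eta+c(s)+\ln(1/\delta)$ examples.*

A first consequence is that sizes and masses are interchangeable.

**Lemma 5 (Sizes and masses).** *With probability at least $1-\delta$, every tree satisfies*

$$\sum_A\big(\sqrt{m_A}-\sqrt{\mu_A}\big)^2\le C\sum_A\big(\lambda+\ln(1+\sqrt{m_A})\big)+C\ln\frac2\delta .$$

We will describe a tree in stages, starting with its heavy leaves. The next lemma turns any such description into a bound.

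**Lemma 6 (Chaining with orthogonal increments).** *Consider a countable set of sequences $(d_1,\dots,d_J)$. Suppose that each prefix $(d_1,\dots,d_k)$ determines a measurable function $h_k$ with values in $[0,1]$ and a number $c_k$, and that $\sum e^{-c_k}\le1$ over the prefixes of each length $k$. Let $w_1\ge\dots\ge w_J>0$, and put $h_0=0$, $w_0=\infty$ and $w_{J+1}=0$. With probability at least $1-\delta$, every sequence satisfies*

$$m|(P-P_m)h_J|\le w_1\ln\frac2\delta+\sum_{k=1}^J(w_k-w_{k+1})c_k+\frac{e^{1/w_J}}{2}\sum_{k=1}^J\Big(\frac1{w_k}-\frac1{w_{k-1}}\Big)\,mP(h_J-h_{k-1})^2 .$$

The three lemmas are proved in Appendix A.

## 5 Analysis of decision trees

We first state the upper bounds, and then show in what sense they are optimal.

### 5.1 Upper bounds

**Theorem 7 (Generalization bound).** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. For every distribution $D$, with probability at least $1-\delta$, every decision tree $t$ satisfies*

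$$m\,|R(t)-\widehat R(t)|\le(1+\varepsilon){\sum_A}'\sqrt{2\lambda m_A}+C_\varepsilon\sum_A\big(\sqrt{m_A}+\lambda\big)+C_\varepsilon\sqrt{m\ln(1/\delta)} .\tag{1}$$

*The same statement holds with $\mu_A$ in place of $m_A$.*

Let us compare (1) with the bound of order $\sqrt{L\ln(L\ell)/m}$ given by the VC dimension estimate of Leboeuf et al. Since $\sum_A\sqrt{m_A}\le\sqrt{Lm}$, Theorem 7 always gives $O(\sqrt{\lambda L/m})$ at fixed confidence. The gain is polynomial for unbalanced trees. If a tree has a few large leaves and $\sqrt m$ leaves of size one, the VC bound is at least of order $m^{-1/4}$, while (1) gives $O(\lambda m^{-1/2})$.

Theorem 7 is a special case of a bound that improves when the risk is small.

**Theorem 8 (Relative deviation bound).** *Fix in addition $w\ge1$, and let $G(x)=w\ln(1+\sqrt x/w)$. With probability at least $1-\delta$, every decision tree satisfies*

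$$m\,|R(t)-\widehat R(t)|\le(1+\varepsilon)\Big[\frac{mR(t)}{2w}+{\sum_A}'\min\big\{\sqrt{2\lambda m_A},\,2\lambda w\big\}\Big]+C_\varepsilon\sum_A\big(G(m_A)+\lambda\big)+C_\varepsilon w\ln\frac2\delta .$$

*The same statement holds with $\mu_A$ in place of $m_A$.*

The proof is in Appendix B. It applies Lemma 6 to descriptions in which a leaf $A$ appears once $w_k$ falls below some value $\tau$. Naming the one extra feature then costs about $\lambda\tau$, and ignoring the leaf at the earlier stages costs about $\mu_A/(2\tau)$. The best $\tau$ gives $\sqrt{2\lambda\mu_A}$.

*Proof of Theorem 7.* If $\ln(2/\delta)\le m$, apply Theorem 8 with $w=\sqrt{m/\ln(2/\delta)}$, and use $R(t)\le1$ and $G(x)\le\sqrt x$. Otherwise, the left side of (1) is at most $m\le\sqrt{m\ln(2/\delta)}$. In both cases we conclude with $\sqrt{m\ln(2/\delta)}\le\sum_A\sqrt{m_A}+\sqrt{m\ln(1/\delta)}$. The argument for masses is identical. ∎

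Taking $w=2$ and $\varepsilon=1$ instead gives

$$mR(t)\le2m\widehat R(t)+C\sum_A\ln\big(2\ell(1+m_A)\big)+C\ln(2/\delta).$$

This has the form of the bound used by Leboeuf et al., with each leaf paying for its own size in place of $m$.

**Remark.** The proof uses only that each leaf accepts an interval of responses. By integrating over level sets, Theorem 7 therefore also holds for regression trees, with any loss in $[0,1]$ that is quasi-convex in the response. A categorical feature is covered by replacing it with the indicators of its allowed splits.

### 5.2 Matching lower bounds

A Bonferroni correction over the $\ell$ features would suggest the charge $\sqrt{m_A\lambda/2}$, which is half of the leading term of (1). The factor of two is needed, because a small leaf that collects examples of one class also unbalances the examples left behind.

**Theorem 9 (The constant is exact).** *Let $\mathbf x$ be uniform on $[0,1]^\ell$ and let $y$ be an independent fair coin. For every $\varepsilon\in(0,1)$ there are $L$ and $\ell_0$ such that the following holds for each $\ell\ge\ell_0$ and all large enough $m$. With probability at least $1-\varepsilon$, some tree with $L$ leaves satisfies*

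$$m\big(R(t)-\widehat R(t)\big)\ge(1-\varepsilon)\sum_A\sqrt{2\lambda m_A}.$$

The other terms of (1) are negligible in this limit. The next result shows that the order of (1) is right for each list of leaf probabilities. Given $p=(p_1,\dots,p_L)$, call a tree a *$p$-tree* if its leaves have these probabilities under $D$.

**Theorem 10 (Minimax rate for given leaf probabilities).** *Let $n,L\ge2$, and let $p_1\ge\dots\ge p_L\ge\lambda/m$ sum to one. Let $\mathcal D(p)$ be the set of distributions for which some $p$-tree is a Bayes classifier, and put*

$$\Delta=\frac1{\sqrt m}\Big(1+\sqrt\lambda\sum_{j=2}^L\sqrt{p_j}\Big).$$

1. *Every learning algorithm has expected excess risk at least $\Delta/140$ on some $D\in\mathcal D(p)$.*
2. *One algorithm, which does not know $p$, has expected excess risk at most $C\Delta$ on every $D\in\mathcal D(p)$.*
3. *The supremum over $D\in\mathcal D(p)$ of $\mathbb E\sup_{p\text{-trees}}|R-\widehat R|$ lies between $\Delta/280$ and $C\Delta$.*

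Both theorems are proved in Appendix C.

## 6 Application to pruning

### 6.1 The pruning algorithm

Fix $\varepsilon$. With the constant of Theorem 7, charge a leaf of size $j$ the amount

$$\varphi(j)=(1+\varepsilon)\sqrt{2\lambda j}+C_\varepsilon(\sqrt j+\lambda).$$

For a node or leaf $v$ of the starting tree, let $m_v$ be the number of examples that reach it, and let $k_v$ be the number of these outside the majority class. Set $V(v)=k_v+\varphi(m_v)$ at the leaves. At the nodes, compute from the bottom up

$$V(v)=\min\big\{k_v+\varphi(m_v),\;V(v_{\rm left})+V(v_{\rm right})\big\},$$

and turn $v$ into a leaf when the first term attains the minimum. Give each leaf its majority label. By induction, the output $\hat t$ minimizes $m\widehat R+\sum_A\varphi(m_A)$ over all prunings. Given the counts, this takes linear time.

**Corollary 11 (Oracle inequality).** *With probability at least $1-\delta$, however the starting tree was grown from $S$, every pruning $t'$ satisfies*

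$$R(\hat t)\le R(t')+\frac2m\sum_{A\in t'}\varphi(m_A)+2C_\varepsilon\sqrt{\frac{\ln(1/\delta)}m}.$$

*Proof.* Apply (1) to $\hat t$, use the minimality of $\hat t$, and apply (1) to $t'$. ∎

If $t'$ does not depend on $S$, integrating over $\delta$ and using $\mathbb E\sqrt{m_A}\le\sqrt{\mu_A}$ gives

$$\mathbb E R(\hat t)\le R(t')+\frac{C_\varepsilon}{m}\sum_{A\in t'}\big(\sqrt{\lambda\mu_A}+\lambda\big).\tag{2}$$

### 6.2 Results and discussion

Call a pruning *dominated* if another pruning has strictly fewer leaves and strictly fewer training errors. Cost-complexity pruning never returns a dominated tree, however its parameter is chosen. Neither does the minimization of training error plus any nondecreasing penalty on the number of leaves. Yet all the good prunings can be dominated.

**Theorem 12 (Pruning by the number of leaves is suboptimal).** *For every cube $m=K^3$, there are a distribution with one feature and two classes, and a fixed starting tree, such that:*

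1. *the algorithm of Section 6.1 has expected excess risk $O(m^{-1/2})$;*
2. *with probability tending to one, every undominated pruning has excess risk at least $m^{-1/3}/800$.*

The proof, in Appendix D, places small informative leaves next to large noisy ones. A fixed charge per leaf cannot keep the former and discard the latter.

As a second application, consider the box-counting class of Scott and Nowak (2006). They showed that the minimax excess risk is at least of order $m^{-1/\ell}$, and that pruned dyadic trees attain this rate up to a logarithmic factor. Inequality (2) removes that factor.

**Corollary 13 (Exact rate for dyadic trees).** *Fix $\ell\ge3$ and $b\ge1$. Suppose that $\mathbf x$ has a density at most $b$ on $[0,1]^\ell$. Suppose also that some Bayes classifier is non-constant on at most $b\,2^{j(\ell-1)}$ dyadic cubes of side $2^{-j}$, for every $j\ge0$. Start from the tree that halves the coordinates in turn, down to cubes of side $2^{-J}$ with $J=\lfloor\ell^{-1}\log_2m\rfloor$. Then $\hat t$ has expected excess risk $O(m^{-1/\ell})$.*

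*Proof.* Let $t'$ subdivide a cube of side larger than $2^{-J}$ exactly when the Bayes classifier is non-constant on it. With the best labels, its excess risk is at most $b^22^{-J}$. It has $O(2^{j(\ell-1)})$ leaves of side $2^{-j}$, each of mass at most $bm2^{-j\ell}$. The sum in (2) is thus $O(\sqrt m\,2^{J(\ell/2-1)}+2^{J(\ell-1)})=O(m^{1-1/\ell})$. ∎

## 7 Conclusion

The worst-case optimism of a decision tree is governed by the square roots of its leaf sizes, with exact leading coefficient $\sqrt{2\ln\ell}$. This justifies pessimistic pruning in its Hoeffding form, at a confidence level that depends only on the number of features. It also shows that the number of leaves is the wrong quantity to trade against training error in the worst case.

We have not optimized $C_\varepsilon$ or run experiments, and we make no claim about the binomial formula used in C4.5. Finding the best coefficient for small $\ell$ is the natural next step toward numerically useful bounds. Halfspace splits will require a different formula, since intersections of $N$ halfspaces in $\mathbb R^4$ have VC dimension of order $N\log N$ (Csikós et al., 2019).

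## Broader Impact

These results may help to assess trees when data are too scarce to hold out. They bound the risk of a whole tree, and do not certify the prediction made in any single leaf.

## A Proofs of the lemmas

### A.1 Proof of Lemma 4

Consider a node of $s$ with feature $i$ and threshold $\theta'$, and let $Q$ be the set of points that reach it. The function $F(\theta)=\mu(Q\cap\{u^i\le\theta\})$ is continuous and nondecreasing, $F(0)=0$, and both $F(\theta')$ and $F(1)$ are multiples of $\eta$. Let $\theta''$ be the smallest solution of $F(\theta'')=F(\theta')+\eta$, or let $\theta''=1$ if $F(\theta')=F(1)$. The slab $Q\cap\{\theta'<u^i\le\theta''\}$ has mass at most $\eta$. We define $B(s)$ as the union of these slabs over all nodes.

For part 1, build $s$ from the root down. Suppose that the current set $Q$ has a mass that is a multiple of $\eta$, and that the given tree uses the threshold $\theta\in[0,1]$ at this node. Let $\theta'$ be the smallest solution of $F(\theta')=\eta\lfloor F(\theta)/\eta\rfloor$. Both children then have masses that are multiples of $\eta$, and $\theta'\le\theta\le\theta''$. If the two trees route a point $u$ differently, consider the first node where its paths separate. There $u\in Q$ and $\theta'<u^i\le\theta$, so $u\in B(s)$.

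For part 2, the number $X$ of examples in a fixed set $B$ satisfies $\mathbb Ee^X\le e^{(e-1)\mu(B)}$. Apply Markov's inequality at level $\delta e^{-c(s)}$ and sum over $s$. ∎

### A.2 Proof of Lemma 5

Round the tree with $\eta=1$ to obtain $s$, whose leaves have masses $\mu'_A$ and sizes $m'_A$. Put $H=\sum_A(\lambda+\ln(1+\sqrt{\mu_A}))$. We have $\sum_A|\mu_A-\mu'_A|\le2L$, and hence $c(s)\le CH$. By Lemma 4, with probability at least $1-\delta/2$, all trees also satisfy

$$\sum_A|m_A-m'_A|\le C\big(H+\ln(2/\delta)\big).$$

For a fixed $s$, the sizes are multinomial. The probability that they equal $(j_A)$ is at most

$$\exp\Big(-\sum_Aj_A\ln\frac{j_A}{\mu'_A}\Big)\le\exp\Big(-\sum_A\big(\sqrt{j_A}-\sqrt{\mu'_A}\big)^2\Big).$$

Here we used $j\ln(j/\mu)\ge2j-2\sqrt{j\mu}$ and $\sum j_A=\sum\mu'_A$. Thus $W=\sum_A(\sqrt{m'_A}-\sqrt{\mu'_A})^2$ satisfies

$$\mathbb Ee^{W/2}\le\prod_A\sum_{j\ge0}e^{-(\sqrt j-\sqrt{\mu'_A})^2/2}\le\prod_AC\big(1+\sqrt{\mu'_A}\big).$$

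By Markov's inequality at level $\delta e^{-c(s)}/2$, with probability at least $1-\delta/2$ all trees have $W\le C(H+\ln(2/\delta))$.

Let $z_A=|\sqrt{m_A}-\sqrt{\mu_A}|$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$, the preceding estimates give $\sum z_A^2\le C(H+\ln(2/\delta))$. Finally, $\ln(1+\sqrt{\mu_A})\le\ln(1+\sqrt{m_A})+z_A$ and $Cz_A\le z_A^2/2+C^2/2$. Moving $\frac12\sum z_A^2$ to the left proves the lemma. ∎

### A.3 Proof of Lemma 6

By continuity of probability, we may assume that there are finitely many sequences. We bound $(P-P_m)h_J$ from above with failure probability $\delta/2$. The other sign follows by replacing $g$ with $-g$ below.

Let $E$ be the event that some sequence violates this one-sided bound, and suppose that $\Pr[E]>\delta/2$. On $E$, select the first violating sequence in a fixed order. Write $\mathbb E_*$ for expectation conditional on $E$, and define the functions

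$$f_0=0,\qquad f_k=\mathbb E_*[\,h_J\mid d_1,\dots,d_k\,],\qquad g_k=\sum_{j\le k}\frac{f_j-f_{j-1}}{w_j}.$$

For each prefix that is selected with positive probability, $f_k$ and $g_k$ are fixed functions. Moreover, $f_J=h_J$. Summation by parts gives

$$h_J=\sum_k(w_k-w_{k+1})g_k,\qquad g_k=\sum_{j\le k}\Big(\frac1{w_j}-\frac1{w_{j-1}}\Big)(f_k-f_{j-1}).\tag{3}$$

The second identity shows that $|g_k|\le1/w_J$.

Let $\kappa=e^{1/w_J}/2$. A fixed function $g$ with $|g|\le1/w_J$ satisfies $e^{-g}\le1-g+\kappa g^2$, and therefore

$$\mathbb E\exp\big(m(P-P_m)g-\kappa mPg^2\big)\le1 .$$

Apply this to $g_k$, and sum over the prefixes of length $k$ with weights $e^{-c_k}$. The sum has expectation at most $1$, so its expectation given $E$ is at most $2/\delta$. Keeping only the selected prefix and applying Jensen's inequality, we get

$$\mathbb E_*\,m(P-P_m)g_k\le\ln\frac2\delta+\mathbb E_*c_k+\kappa m\,\mathbb E_*Pg_k^2.\tag{4}$$

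Let $v_j=\mathbb E_*P(f_j-f_{j-1})^2$. For $j\ge2$, the increment $f_j-f_{j-1}$ has conditional mean zero given $d_1,\dots,d_{j-1}$. The increments are thus orthogonal, and $\mathbb E_*Pg_k^2=\sum_{j\le k}v_j/w_j^2$. Multiply (4) by $w_k-w_{k+1}$, sum over $k$, and use (3). This yields

$$\mathbb E_*\,m(P-P_m)h_J\le w_1\ln\frac2\delta+\sum_k(w_k-w_{k+1})\mathbb E_*c_k+\kappa m\sum_j\frac{v_j}{w_j}.$$

The last sum equals $\sum_k(1/w_k-1/w_{k-1})\sum_{j\ge k}v_j$. Furthermore,

$$\sum_{j\ge k}v_j=\mathbb E_*P(h_J-f_{k-1})^2\le\mathbb E_*P(h_J-h_{k-1})^2 .$$

For $k=1$ this is an equality, and for $k\ge2$ it holds because a conditional mean minimizes the squared error. Hence the selected sequence satisfies the bound on average over $E$. This is a contradiction, since it violates the bound everywhere on $E$. ∎

## B Proof of Theorem 8

We prove the theorem with $e^{2\varepsilon}$ in place of $1+\varepsilon$ and with failure probability $3\delta$. Rescaling $\varepsilon$ and $\delta$ then gives the statement. We write $a\lesssim b$ for $a\le C_\varepsilon b$. The proof has five parts, of which the first four concern masses.

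### B.1 The scales

We may assume that $1/\varepsilon\le w\le\sqrt m$, for the following reasons.

- If $\sqrt m<1/\varepsilon$, the left side of the bound is at most $\varepsilon^{-2}$.
- If $w>\sqrt m$, use the result for $\sqrt m$. Its term involving $R(t)$ is $O(w)$, and the other terms are nondecreasing in $w$.
- If $w<1/\varepsilon$, use the result for $1/\varepsilon$. Each minimum is then at most $2\lambda/\varepsilon$, while $G$ and the confidence term grow by a factor of at most $1/\varepsilon$.

Let $w_k=w(1+\varepsilon)^{1-k}$, and let $J$ be the last index with $w_J\ge1/\varepsilon$. Then $w_J\le2/\varepsilon$. Put $\eta_k=m/\lceil m/w_k^2\rceil$, so that $w_k^2/2\le\eta_k\le w_k^2$.

We will use the inequalities $\ln(1+\sqrt x)\le G(x)$ and $\min\{\sqrt x,w\}\le2G(x)$, together with

$$\sum_{k:\,w_k\le\sqrt x}w_k\ln\Big(3+\frac x{w_k^2}\Big)\lesssim G(x).\tag{5}$$

To prove (5) for $x>0$, let $a=\min\{\sqrt x,w\}$. Each summand is at most $2w_k\ln(e\sqrt x/w_k)$, which increases with $w_k$ on $(0,\sqrt x]$. The successive scales in the sum are at most $a(1+\varepsilon)^{-i}$ for $i=0,1,\dots$. The sum is therefore $\lesssim a\ln(e\sqrt x/a)\le a+G(x)\le3G(x)$.

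Fix a tree $t$ with loss function $f$, and let $A^*$ be a leaf of largest mass. Define

$$\tau_A=\sqrt{\frac{\mu_A}{2\lambda}},\qquad a_A=\min\{\tau_A,w\},\qquad\Lambda=\sum_A\big(G(\mu_A)+\lambda\big).$$

Then $2\lambda a_A=\min\{\sqrt{2\lambda\mu_A},2\lambda w\}$ and $\sum_Aa_A\le2\Lambda$. Since $G$ is concave and $G(0)=0$, we also have $G(m)\le\Lambda$.

### B.2 The approximations and their descriptions

At stage $k<J$, *keep* $A^*$ and the leaves with $\tau_A\ge w_k$. At stage $J$, keep all leaves. Let $K_k$ be the number of kept leaves, and let $r_k$ be the total mass of the others.

Delete the other leaves one at a time, each time replacing the parent by the sibling subtree. Every point of a kept leaf still reaches that leaf. Extend the resulting tree, and round it with $\eta_k$ using Lemma 4. This gives a regular tree $t_k$ with $3K_k$ leaves. Let $h_k$ be its loss function, and let $\mu_{A,k}$ be the total mass of its three leaves that correspond to $A$.

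Outside $B(t_k)$ and the deleted leaves, $t_k$ routes points as the extension of $t$ does. Hence, with $e_k=r_k+3K_kw_k^2$,

$$\mu(h_k\ne f)\le e_k,\qquad\sum_{A\text{ kept}}(\mu_{A,k}-\mu_A)_+\le e_k .\tag{6}$$

The nodes of $t$ that survive at stage $k$ are those with a kept leaf on both sides. These sets of nodes increase with $k$, and deletions preserve their left-to-right order. Let $d_k$ record:

- the shape of the tree before it is extended;
- one bit per node, telling whether the node is new at stage $k$;
- the features of the new nodes;
- the $3K_k$ integers $j_a$ of the regular tree $t_k$.

Then $(d_1,\dots,d_k)$ determines $t_k$, and the set of possible sequences is countable. Assign to $d_k$ a length of $\ln\ell$ per new node, plus

$$b_k=3K_k\ln2+2\sum_a\ln(2+j_a)\le C\sum_{A\text{ kept}}\ln\Big(3+\frac{\mu_{A,k}}{w_k^2}\Big).$$

As in Section 4, the sum of $e^{-\text{length}}$ over all possible $d_k$ is at most $1$. Lemma 6 thus applies with

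$$c_k=(K_k-1)\ln\ell+\sum_{j\le k}b_j .$$

### B.3 The cost of the descriptions

We have

$$\sum_k(w_k-w_{k+1})c_k=\ln\ell\sum_k(w_k-w_{k+1})(K_k-1)+\sum_kw_kb_k .$$

In the first sum on the right, a leaf $A\ne A^*$ contributes the scale at which it is first kept. This is at most $a_A+w_J$.

For the second sum, note that a leaf $A\ne A^*$ kept at a stage $k<J$ has $\mu_A\ge2\lambda w_k^2$. By (5),

$$\Sigma:=\sum_{k<J}w_k\Big[\ln\Big(3+\frac m{w_k^2}\Big)+\sum_{A\ne A^*\text{ kept}}\ln\Big(3+\frac{\mu_A}{w_k^2}\Big)\Big]\lesssim\Lambda .$$

In particular, $\sum_{k<J}w_kK_k\le\Sigma\lesssim\Lambda$. For the same leaves,

$$\ln\Big(3+\frac{\mu_{A,k}}{w_k^2}\Big)\le\ln\Big(3+\frac{\mu_A}{w_k^2}\Big)+\frac{(\mu_{A,k}-\mu_A)_+}{2\lambda w_k^2},$$

while $\mu_{A^*,k}\le m$. Using (6), we obtain

$$\sum_{k<J}w_kb_k\lesssim\Sigma+\sum_{k<J}\frac{e_k}{2\lambda w_k}\lesssim\Sigma+\sum_A\tau_A^2\sum_{k:\,w_k>\tau_A}\frac1{w_k}\lesssim\Sigma+\sum_Aa_A\lesssim\Lambda .$$

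The inner sum is geometric, and it is empty when $\tau_A\ge w$.

At the last stage, $e_J=3Lw_J^2$ and $w_J\ge1$. So (6) gives $b_J\lesssim L+\sum_A\ln(3+\mu_A)\lesssim\Lambda$. Since $w_J\lesssim1$, we conclude that

$$\sum_k(w_k-w_{k+1})c_k\le\lambda\sum_{A\ne A^*}a_A+C_\varepsilon\Lambda.\tag{7}$$

### B.4 The cost of the approximations

By (6), $mPh_J^2\le mR(t)+e_J$ and $mP(h_J-h_k)^2\le e_k+e_J$. The last term of Lemma 6 is therefore at most

$$\frac{e^\varepsilon}2\Big[\frac{mR(t)}w+\frac{e_J}{w_J}+\sum_{k<J}\Big(\frac1{w_{k+1}}-\frac1{w_k}\Big)\big(r_k+3K_kw_k^2\big)\Big].$$

Here $e_J/w_J\lesssim\Lambda$. Since $1/w_{k+1}-1/w_k=\varepsilon/w_k$ for $k<J$, the terms containing $K_k$ sum to at most $3\Sigma\lesssim\Lambda$.

It remains to bound the terms containing $r_k$. A leaf $A\ne A^*$ of positive mass appears in $r_k$ only while $w_k>\tau_A$. If it appears at all, then $a_A=\tau_A$, and its coefficients telescope to at most $(1+\varepsilon)/\tau_A$. Its contribution to the bracket is thus at most $(1+\varepsilon)\mu_A/\tau_A=2(1+\varepsilon)\lambda a_A$.

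Combine these estimates with (7), and use $1+(1+\varepsilon)e^\varepsilon\le2e^{2\varepsilon}$. With probability at least $1-\delta$, all trees satisfy

$$m|(P-P_m)h_J|\le e^{2\varepsilon}\Big[\frac{mR(t)}{2w}+\sum_{A\ne A^*}2\lambda a_A\Big]+C_\varepsilon\Lambda+w\ln\frac2\delta .$$

Finally, $f=h_J$ outside $B(t_J)$, and $c(t_J)\le9\lambda L+b_J\lesssim\Lambda$. By Lemma 4, with probability at least $1-\delta$, all trees satisfy

$$m|(P-P_m)(f-h_J)|\le C_\varepsilon\Lambda+\ln(1/\delta).$$

Adding the last two inequalities proves the theorem for masses.

### B.5 From masses to sizes

As functions of $\sqrt x$, both $\min\{\sqrt{2\lambda x},2\lambda w\}$ and $G(x)$ are $\sqrt{2\lambda}$-Lipschitz. Also, $\sum'$ is the minimum of the sums that omit one leaf. Let $z_A=|\sqrt{m_A}-\sqrt{\mu_A}|$. The bound with masses then exceeds the bound with sizes by at most

$$C_\varepsilon\sqrt\lambda\sum_Az_A\le C_\varepsilon\Big(\lambda L+\sum_Az_A^2\Big).$$

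By Lemma 5, with probability at least $1-\delta$, this is $\lesssim\sum_A(G(m_A)+\lambda)+\ln(2/\delta)$ for all trees. ∎

## C Proofs of the lower bounds

In this appendix and the next, the two classes are written $\pm1$.

### C.1 Proof of Theorem 9

Fix $N\ge2$, let $\theta=N^{-3/2}$, and form $N$ disjoint groups of $q=\lfloor\ell/N\rfloor$ features. Start with $S_0=S$. At step $k$, choose the feature $i$ of group $k$ that maximizes

$$\frac{1}{\sqrt{|S_{k-1}|\theta(1-\theta)}}\sum_{(\mathbf x,y)\in S_{k-1}}y\,\big(\mathbf 1[x^i\le\theta]-\theta\big),$$

and call the maximum $M_k$. Send the points with $x^i\le\theta$ to a leaf labelled $+1$, and let $S_k$ be the remaining examples. After $N$ steps, label the last leaf $-1$.

Let $Y_k$ be the sum of the labels in $S_k$. Since $R(t)=1/2$, we have

$$m\big(R(t)-\widehat R(t)\big)=\frac{Y_0}2-Y_N,\qquad Y_k=(1-\theta)Y_{k-1}-M_k\sqrt{|S_{k-1}|\theta(1-\theta)} .$$

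Let first $m$ and then $\ell$ tend to infinity, and write $o(1)$ for terms that vanish in probability in this limit. By the law of large numbers, $|S_k|=(1+o(1))(1-\theta)^km$. Given the labels and the earlier groups, the $q$ normalized sums at step $k$ are independent and asymptotically standard normal. Hence $M_k=(1+o(1))\sqrt{2\lambda}$. Also, $Y_0/\sqrt{\lambda m}=o(1)$. Unrolling the recursion gives

$$m\big(R(t)-\widehat R(t)\big)\ge(1-o(1))(1-\theta)^NN\sqrt{2\lambda m\theta}.$$

On the other hand, $\sum_A\sqrt{m_A}\le(1+o(1))(N\sqrt\theta+1)\sqrt m$. As $N$ grows, $(1-\theta)^N\to1$ and $N\sqrt\theta\to\infty$. It suffices to take $N$ large and $L=N+1$. ∎

### C.2 Proof of Theorem 10

**Part 1.** Let $\mathbf x$ be uniform on $[0,1]^\ell$. Cut the cube along the first feature into boxes $Q_j$ of volume $p_{2j-1}+p_{2j}$, for $j\le L/2$. If $L$ is odd, one box of volume $p_L$ remains, and we set $y=-1$ on it.

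In $Q_j$, cut off a slab of volume $p_{2j}$ along one of the $2\ell$ faces. Label the slab $+1$ and the rest $-1$. Each choice of one face per box gives a $p$-tree. Two different slabs of $Q_j$ are either disjoint or independent within $Q_j$, and each fills at most half of it. Their symmetric difference therefore has volume at least $p_{2j}$.

On $Q_j$, let $y$ agree with the tree with probability $(1+\gamma_j)/2$, where

$$\gamma_j=\frac14\sqrt{\frac{\ln2\ell}{mp_{2j}}}\le\frac14 .$$

Choose the faces uniformly and independently. Fix $j$ and the faces of the other boxes. Let $D_i$ be the distribution for face $i$, and let $D_0$ favour $-1$ by the same margin on all of $Q_j$. The likelihood ratio of $D_i^m$ with respect to $D_0^m$ has second moment

$$\Big(1+\frac{4p_{2j}\gamma_j^2}{1-\gamma_j^2}\Big)^m\le(2\ell)^{1/3}.$$

Let $E_i$ be the event that, within $Q_j$, the learner's output differs from the tree with face $i$ on a volume less than $p_{2j}/2$. These events are disjoint. By the Cauchy–Schwarz inequality,

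$$\frac1{2\ell}\sum_iD_i^m(E_i)\le\frac1{2\ell}\sum_i\sqrt{(2\ell)^{1/3}D_0^m(E_i)}\le(2\ell)^{-1/3}<\frac45 .$$

Hence $Q_j$ contributes at least $\gamma_jp_{2j}/10$ to the average excess risk. We have $\sum_j\sqrt{p_{2j}}\ge\frac12\sum_{j\ge2}\sqrt{p_j}$ and $\ln2\ell\ge\lambda\ln2$. The total is thus at least $\frac1{100}\sqrt{\lambda/m}\sum_{j\ge2}\sqrt{p_j}$.

Next, apply the same argument to one $p$-tree and its negation. Use the margin $\gamma=1/(4\sqrt m)$ on the whole cube, and let $D_0$ have fair labels. The second moment is $(1+\gamma^2)^m\le2^{1/3}$, which gives an excess risk of at least $1/(40\sqrt m)$. The larger of the two lower bounds is at least $\Delta/140$.

**Part 2.** Minimize over all trees the sum of $m\widehat R(t)$ and the first two terms of (1), with $\varepsilon=1$. The minimum is attained, since the objective takes finitely many values below any level. Compare the minimizer with the Bayes $p$-tree as in Corollary 11, and take expectations. The expected excess risk is at most

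$$\frac Cm\Big(\sum_{j\ge2}\sqrt{\lambda mp_j}+\sqrt m+\lambda L\Big).$$

This is $O(\Delta)$, because $mp_j\ge\lambda$ and $L\ge2$ imply $\lambda L\le2\sum_{j\ge2}\sqrt{\lambda mp_j}$.

**Part 3.** The upper bound follows in the same way from Theorem 7 with masses. For the lower bound, minimize the empirical risk over the finitely many $p$-trees used in Part 1. On the distributions used there, this learner has excess risk at most $2\sup_{p\text{-trees}}|R-\widehat R|$. Part 1 then gives the claim. ∎

## D Proof of Theorem 12

Let $q=1/(100K)$. Divide the line into $K$ *left* intervals of probability $(1-q)/K$ each, followed by $4K$ *right* intervals of probability $q/(4K)$ each. On the left intervals, let $\mathbb E[y\mid x]=1/K$. On the right intervals, let $y$ be deterministic and alternate in sign. The starting tree has these intervals as leaves, and its root separates the left intervals from the right ones.

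**Part 1.** Merging the left intervals into one leaf gives a Bayes classifier. It has $4K+1$ leaves, and $\sum_A\sqrt{\mu_A}\le\sqrt m+4K\sqrt{K/400}\le2\sqrt m$. The claim follows from (2).

**Part 2.** Let $Y_j$ be the sum of the labels in the $j$-th left interval. By the central limit theorem, $Y_j/K$ converges in law to $1+Z$, with $Z$ standard normal, and its second moment is bounded. Hence

$$\mathbb E(-Y_j)_+/K\to\mathbb E(Z-1)_+>0.083,\qquad\mathbb E(-Y_j-K)_+/K\to\mathbb E(Z-2)_+<0.009 .$$

Replacing one example changes each of $\sum_j(-Y_j)_+$ and $\sum_j(-Y_j-K)_+$ by at most $2$. By the Efron–Stein inequality, both sums have variance $O(K^3)$. So, with probability tending to one,

$$\sum_j(-Y_j)_+\ge0.08K^2,\qquad\sum_j(-Y_j-K)_+\le0.01K^2,$$

and at most $0.02K^2$ examples fall in the right intervals. We work on this event.

Define the *gain* of a classifier as the number of training errors it saves over the constant classifier $+1$. Let $t_1$ keep the left intervals with their majority labels, and merge the right intervals into one leaf labelled $+1$. It has $K+1$ leaves and gain at least $0.08K^2$.

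Now let $t'$ be any pruning with excess risk below $1/(800K)$. Each left interval labelled $-1$ adds $(1-q)/K^2$ to the excess risk, so there are at most $0.04K$ of them. The gain of $t'$ is therefore at most

$$0.04K\cdot K+0.01K^2+0.02K^2<0.08K^2 .$$

Each mislabelled right interval adds $1/(400K^2)$ to the excess risk, so there are fewer than $K/2$ of them. Among the $4K-1$ pairs of adjacent right intervals, more than $3K-1$ thus receive different labels, and $t'$ has more than $3K$ leaves.

Hence $t_1$ has strictly fewer leaves and strictly fewer training errors than $t'$. Every undominated pruning therefore has excess risk at least $1/(800K)=m^{-1/3}/800$. ∎
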